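# Limits of Inference from the Trajectory of Differentially Private Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence interval computed from the iterates of Differentially Private Stochastic Gradient Descent (DP-SGD) costs no additional privacy. Xia, Zhang and Cai (2025) gave such an interval, but it is conservative unless the privacy noise vanishes. To correct it, they spend a second privacy budget on the variance. We determine how far one can go without that budget. In fixed dimension it is unnecessary. In growing dimension $p$, we study quadratic losses with $T$ steps of size proportional to $t^{-\alpha}$ and noise variance $\sigma_1^2\gtrsim p$, in the regime where the averaged iterate is efficient. The iterates yield a valid interval of Wald length if and only if $\sqrt p+\sigma_1^2p/\sqrt T=o(T^{1-\alpha})$. We also find the optimal order of the length beyond this threshold. Under the Gaussian privacy calibration of Xia et al., the estimator is efficient for all $p=o(n)$, but Wald length is attainable exactly when $p=o(n^{\min\{3/2-\alpha,\,4-4\alpha\}})$.

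## 1 Introduction

DP-SGD is the standard method for fitting a model to sensitive records (Abadi et al., 2016). Let $z_1,\dots,z_n$ be independent and identically distributed (i.i.d.), let $l$ be a convex loss, and let $\theta^*\in\mathbb R^p$ minimize $\mathbb E\,l(z;\theta)$. At step $t$, the algorithm draws a fresh, uniformly random set $I_t$ of $m$ indices and computes

$$\theta^{(t)}=\theta^{(t-1)}-\eta_tG_t,\qquad G_t=\frac1m\sum_{i\in I_t}\nabla l(z_i;\theta^{(t-1)})+\xi_t. \tag{1}$$

Here $\xi_t\sim N(0,\sigma_1^2I)$ is independent noise, and $\eta_t=\eta t^{-\alpha}$ with $1/2<\alpha<1$.

Write $A$ for the population Hessian and $S$ for the covariance of the gradient, both at $\theta^*$. For fixed $p$ and $T=kn$, Xia et al. (2025) proved that the average $\bar\theta_T$ of the iterates is asymptotically normal, with covariance $n^{-1}$ times

$$A^{-1}\Big\{\Big(1+\frac1{km}\Big)S+\frac{\sigma_1^2}{k}I\Big\}A^{-1}. \tag{2}$$

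Their privacy calibrations have $k\to\infty$, so (2) tends to $A^{-1}SA^{-1}$. An interval for the coordinate $\theta_1^*$ then needs the single number $v=e^\top A^{-1}SA^{-1}e$, where $e$ is the first basis vector.

Without privacy, $v$ can be recovered from the fluctuations of the iterates by batch means (Chen et al., 2020), or eliminated by random scaling (Lee et al., 2022). Ni and Huo (2026) and Belomestny et al. (2026) proved lower bounds for estimating the variance from a nonprivate trajectory. Those bounds restrict the rate of estimation, but they do not rule out consistency.

With privacy, an interval based on the iterates is especially attractive, because the usual accounting already pays for the whole trajectory. However, the fluctuations now mix sampling noise with privacy noise. Theorem 4 of Xia et al. (2025) shows that random scaling is too wide by the factor $\{1+m\sigma_1^2(A^{-2})_{11}/v\}^{1/2}$. Their Rényi and Gaussian privacy calibrations keep $\sigma_1$ away from zero, so they correct the interval with a separate private release of $A$ and $S$. Avella-Medina et al. (2023) and Chen et al. (2026) also use a separate release. To our knowledge, it was not known when such a release is necessary.

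### 1.1 Contributions

1. In fixed dimension, we construct asymptotically exact Wald intervals from the trajectory alone, for the general losses of Xia et al. (2025).
2. In growing dimension, we give a necessary and sufficient condition for the trajectory to support an interval of Wald length. The lower bound applies to every function of the iterates. The threshold depends on $\alpha$, which does not appear in (2).
3. We determine the optimal order of the length. It can exceed the error of $\bar\theta_{T,1}$ by a power of $n$.

The proofs use several existing ideas. Multiplying independent estimates is classical for quadratic functionals (Bickel and Ritov, 1988). A $\sqrt p$ barrier is known for such functionals in regression (Kong and Valiant, 2018). We also use hidden directions (Diakonikolas et al., 2017), likelihood ratios for spiked covariances (Onatski et al., 2013), moment comparison for Gaussian mixtures (Wu and Yang, 2020), and the passage from testing to interval length (Low, 1997). The new feature is the interaction of unknown curvature with privacy noise, which produces the term $\sigma_1^2p/\sqrt T$.

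### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $x^{\otimes2}=xx^\top$. Total variation distance and Kullback–Leibler divergence are denoted by TV and KL. The confidence level $1-\gamma\in(0,1)$ is fixed, and $c_\gamma$ is the $1-\gamma/2$ standard normal quantile. Positive constants $c,C$ do not depend on $n$. A *trajectory interval* is an interval CI computed from $\theta^{(0)},\dots,\theta^{(T)}$, the sample size and the tuning parameters. Its length is $|\mathrm{CI}|$. Each $G_t$ is a function of the trajectory.

## 2 Trajectory Intervals in Fixed Dimension

The increments of the trajectory reveal $S/m+\sigma_1^2I$. The spread of the iterates then reveals $A$ through the classical Lyapunov equation of stochastic approximation. Ni and Huo (2026) estimate $A$ from a nonprivate trajectory in a related way, by regression. With sums over $T/2<t\le T$, define

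$$\widetilde\Gamma=\frac{\sum\eta_t^2G_t^{\otimes2}}{\sum\eta_t^2},\qquad \widetilde C=\frac{\sum\eta_t(\theta^{(t-1)}-\bar\theta_T)^{\otimes2}}{\sum\eta_t^2},\qquad \widetilde S=m(\widetilde\Gamma-\sigma_1^2I),$$

and let $\widetilde A$ solve $\widetilde A\widetilde C+\widetilde C\widetilde A=\widetilde\Gamma$.

**Theorem 1.** *Suppose the conditions of Theorem 2 of Xia et al. (2025) hold and $\liminf\sigma_1>0$. Then $\widetilde A\to A$ and $\widetilde S\to S$ in probability. If $v>0$, the Wald interval obtained by substituting them in (2) has asymptotic coverage $1-\gamma$.*

In fixed dimension, therefore, neither the second budget nor a bound on the sensitivity of the Hessian is needed. We next show where this conclusion fails.

## 3 Trajectory Intervals in Growing Dimension

We study the loss and records

$$l(z;\theta)=\tfrac12\theta^\top A\theta-z^\top\theta,\qquad z_i\sim N(A\theta^*,S),$$

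with $\theta^{(0)}=0$ and $(A,S,\theta^*)$ unknown to the analyst. This gives the linear recursion to which Xia et al. (2025) reduce DP-SGD in their proofs. The matrix $A$ plays the role of the unknown population Hessian. Define

$$\overline{\mathcal M}_n=\{\tfrac12I\preceq A\preceq2I,\ \|\theta^*\|^2\le p,\ \operatorname{tr}S\le p\},\qquad \mathcal M_n=\overline{\mathcal M}_n\cap\{\|S\|\le1\}.$$

The larger class only requires records to have norm of order $\sqrt p$. On the smaller class, $v\le4$.

**Assumption 1.** The batch size $m$, the exponent $\alpha$ and the constant $\eta\le1/2$ are fixed. Moreover, $p\to\infty$, $T=O(n^2)$, $p=O(\sigma_1^2)$ and $\sigma_1^2=o(T/n)$.

The bound on $T$ covers all three privacy calibrations of Xia et al. (2025). The lower bound on $\sigma_1$ corresponds to gradient sensitivity of order $\sqrt p$, as in their logistic example. The upper bound on $\sigma_1$ makes the privacy term in (2) negligible. Put

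$$H=T^{1-\alpha},\qquad \nu=\sigma_1^2/\sqrt T,\qquad q=\min\{\sqrt p,\ p/H\}.$$

Roughly, $H$ is the number of independent iterates, and $\nu$ is the precision with which the increments measure $S$ in one given direction. Assumption 1 implies $\nu\to0$, $p=o(\sqrt T)$ and $p=o(n)$.

**Example 1.** For a unit vector $w\perp e$ and $0<\beta\le1/2$, let

$$E_w=ew^\top+we^\top,\qquad A=I-\beta E_w,\qquad\text{so that}\qquad A^{-1}e=\frac{e+\beta w}{1-\beta^2}. \tag{3}$$

Take $\beta=1/2$ and $S=\delta ww^\top$. The first coordinate of the gradient has no sampling noise, yet $v=4\delta/9$. To learn $\delta$, the analyst must look in the unknown direction $w$. Heuristically, the iterates locate $w$ with squared correlation $H/p$, which suffices when $\delta H/p\gg\nu$. Principal components of the increments suffice when $\delta\gg\nu\sqrt p$. Proposition 1 proves that no method detects $\delta\ll\nu q$.

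### 3.1 The Threshold and the Optimal Length

A trajectory interval is *valid* on a class if $\liminf_n\inf\mathbb P(\theta_1^*\in\mathrm{CI})\ge1-\gamma$, with the infimum taken over the class. It has *Wald length* on the class if $\sqrt n\,|\mathrm{CI}|\le2c_\gamma\sqrt v+o_p(1)$ uniformly over it.

**Theorem 2.** *Under Assumption 1, a trajectory interval that is valid and has Wald length on $\mathcal M_n$ exists if and only if*

$$\frac{\sqrt p}{T^{1-\alpha}}+\frac{\sigma_1^2\,p}{T^{3/2-\alpha}}\longrightarrow0. \tag{4}$$

The proof of necessity uses only models with $v$ bounded away from zero. The next theorem measures the loss when the analyst knows only the size of the records.

**Theorem 3.** *Under Assumption 1, let $L_n=\{(1+\nu q)/n\}^{1/2}$.*

*(i) Some trajectory interval is valid on $\overline{\mathcal M}_n$ and has length $O_p(L_n)$ uniformly on $\mathcal M_n$.*

*(ii) There is $c>0$ such that every trajectory interval valid on $\overline{\mathcal M}_n$ satisfies*

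$$\liminf_{n\to\infty}\ \sup_{\mathcal M_n}\mathbb P(|\mathrm{CI}|\ge cL_n)\ge(1-\gamma)/2 .$$

The $\mu$-Gaussian privacy calibration in Corollary 3 of Xia et al. (2025) takes $T\asymp n^2$ and $\sigma_1$ proportional to the sensitivity. Substituting these orders gives the following result.

**Corollary 1.** *Suppose $T\asymp n^2$, $\sigma_1^2\asymp p$, $p\to\infty$ and $p=o(n)$. Then $\bar\theta_{T,1}$ is within $o_p(n^{-1/2})$ of the nonprivate full-sample estimator. A valid trajectory interval of Wald length exists on $\mathcal M_n$ if and only if*

$$p=o\big(n^{\min\{3/2-\alpha,\ 4-4\alpha\}}\big).$$

*The optimal length in Theorem 3 has order $n^{-1/2}\big[1+\min\{p^{3/2}/n,\ p^2/n^{3-2\alpha}\}\big]^{1/2}$.*

For every admissible $\alpha$, inference from the trajectory thus breaks down before estimation does. For example, with $\alpha=3/4$ and $p=n^{0.9}$, the estimation error has order $n^{-1/2}$ and the optimal length has order $n^{-0.35}$. When $\alpha>5/6$, there is also a range $n^{4-4\alpha}\lesssim p\lesssim n^{2/3}$ in which length of order $n^{-1/2}$ is attainable but Wald length is not.

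### 3.2 Indistinguishable Models

The lower bounds rest on two families of priors. In both, $A$ is given by (3), and $\theta^*\sim N(0,\tau^2I)$ independently of $w$, with $\tau=(p/n)^{1/4}$. A *sign vector on $J$* is a unit vector with independent, uniform entries $\pm|J|^{-1/2}$ on $J$ and zeros elsewhere.

- Let $\mathbb Q_\delta$ be the law of the trajectory when $w$ is a sign vector on $\{2,\dots,p\}$, $\beta=1/2$ and $S=\delta ww^\top$. Here $v=4\delta/9$.
- Let $J_0,J_1\subset\{2,\dots,p\}$ be disjoint sets of size $\lfloor(p-1)/2\rfloor$, and let $S$ be the coordinate projection onto $\{1\}\cup J_1$. Let $\mathbb Q'_j$ be the law of the trajectory when $w$ is a sign vector on $J_j$. Here $v=(1+j\beta^2)/(1-\beta^2)^2$.

**Proposition 1.** *Suppose Assumption 1 holds, and fix $\epsilon\in(0,1)$.*

*(i) There is $c\in(0,1]$ such that $\mathrm{TV}(\mathbb Q_\delta,\mathbb Q_0)\le\epsilon+o(1)$ uniformly in $0\le\delta\le c\nu q$.*

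*(ii) If $H=O(\sqrt p)$, there is a fixed $\beta>0$ such that $\mathrm{TV}(\mathbb Q'_0,\mathbb Q'_1)\le\epsilon+o(1)$.*

### 3.3 A Variance Estimator That Attains the Bounds

Condition (4) allows $p$ to be far larger than $H$, so we avoid estimating $A$. When isotropic noise dominates, the covariance of an iterate is close to $\eta_t\sigma_1^2A^{-1}/2$. The privacy noise therefore supplies a nearly unbiased estimate of $u=A^{-1}e$, with no matrix inversion.

Let $b=\lfloor T/6\rfloor$ and $W_j=\{(2j-1)b+1,\dots,2jb\}$ for $j=1,2,3$. Let $\bar\theta_{W_j}$ be the average of the iterates over $W_j$. Define

$$\widehat u_j=\frac{2\sum_{t\in W_j}(\theta^{(t)}-\bar\theta_{W_j})^{\otimes2}e}{\sigma_1^2\sum_{t\in W_j}\eta_t}\quad(j=1,2),\qquad \widehat S=m\Big(\frac1b\sum_{t\in W_3}G_t^{\otimes2}-\sigma_1^2I\Big).$$

Our estimator is $\widehat v=\widehat u_1^\top\widehat S\,\widehat u_2$. Put $\widehat\Lambda=2\|\widehat S\|+1$ and

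$$\mathcal E(x)=x\sqrt p/H+x^3/\sigma_1^4+\nu(1+p/H).$$

**Proposition 2.** *Under Assumption 1, the following hold uniformly on $\overline{\mathcal M}_n$.*

*(i) The full-sample estimator $\widehat\theta_n=A^{-1}\bar z$ satisfies $\widehat\theta_{n,1}\sim N(\theta_1^*,v/n)$ and $\bar\theta_{T,1}-\widehat\theta_{n,1}=O_p(\sigma_1/\sqrt T)$.*

*(ii) If $\sqrt p\le H$, then $\widehat v-v=O_p\big[v/\sqrt n+\{v\,\mathcal E(\|S\|)\}^{1/2}+\mathcal E(\|S\|)\big]$.*

*(iii) $\mathbb P(\|S\|\le\widehat\Lambda)\to1$. Uniformly on $\mathcal M_n$, we also have $\widehat\Lambda=O_p(1+\nu\sqrt p)$.*

Under (4), the interval that proves sufficiency in Theorem 2 is

$$\bar\theta_{T,1}\pm\frac{c_\gamma|\widehat v|^{1/2}+r_n}{\sqrt n},\qquad r_n=\{\mathcal E(1)+n\sigma_1^2/T\}^{1/5}. \tag{5}$$

## 4 Conclusion and Discussion

A separate privacy budget for the variance is unnecessary in fixed dimension. In the growing-dimensional model, the trajectory suffices for Wald length exactly when (4) holds. The obstruction lies in the trajectory itself. A curator who knows $A$ could release the sample variance of $u^\top z_i$, which has sensitivity $O(p/n)$ for records of norm $O(\sqrt p)$.

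Our lower bounds extend to every class containing the models above. Our upper bounds in growing dimension are proved only for quadratic losses and Gaussian records, without clipping. Extending them to generalized linear models and to growing batch sizes remains open.

# Supplementary Material

## A Auxiliary Lemmas

For $\lambda\in[1/2,2]$ and $\eta\le1/2$, let $P_{t,s}(\lambda)=\prod_{r=s+1}^t(1-\eta_r\lambda)$. Let $F(\lambda)$ be the $T\times T$ matrix with $(t,s)$ entry $\eta_sP_{t-1,s}(\lambda)1\{s<t\}$.

**Lemma A.1.** *Uniformly in $\lambda,s,t,T$,*

$$\sum_{t\ge0}P_{t,0}\le C,\qquad \eta_s\sum_{t\ge s}P_{t,s}\le C,\qquad \sum_{s=1}^t\eta_s^2P_{t,s}^2=\frac{\eta_t}{2\lambda}+O(1/t).$$

*Moreover, $\|F(\lambda)\|\le C$ and $\|F(\lambda)\|_F^2\le CH$.*

*Proof.* The first two bounds are the standard bounds on averaging weights (Polyak and Juditsky, 1992). They are proved in this uniform form in the last lemma of the supplement of Xia et al. (2025).

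Let $\rho_t$ be the error in the third formula. For $t\ge2$,

$$\rho_t=(1-\eta_t\lambda)^2\Big(\rho_{t-1}+\frac{\eta_{t-1}-\eta_t}{2\lambda}\Big)+\frac{\lambda\eta_t^3}2 .$$

Since $\alpha>1/2$, we get $|\rho_t|\le(1-\eta_t/2)|\rho_{t-1}|+Ct^{-1-\alpha}$. Since $t\eta_t\to\infty$, induction gives $\rho_t=O(1/t)$. Summing the third formula over $t$ bounds $\|F(\lambda)\|_F^2$.

The column sums of $F(\lambda)$ are at most $C$. The row sums are at most $1/\lambda$, because $\lambda\eta_sP_{t,s}=P_{t,s}-P_{t,s-1}$. Schur's test now bounds $\|F(\lambda)\|$. ∎

**Lemma A.2.** *Let $N$ be standard normal, and let $B,\widetilde B$ and their inverses have bounded operator norms. Then $\mathrm{KL}(B^{-1}N\,\|\,\widetilde B^{-1}N)\le C\|B-\widetilde B\|_F^2$, with $C$ independent of the dimension.*

*Proof.* Let $M=\widetilde BB^{-1}$. The divergence is $\frac12\sum_i(\lambda_i-1-\log\lambda_i)$, where the eigenvalues $\lambda_i$ of $MM^\top$ are bounded above and away from zero. It is therefore at most $C\|MM^\top-I\|_F^2\le C\|B-\widetilde B\|_F^2$. ∎

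**Lemma A.3.** *Let $f$ be a random probability density relative to the uniform law on a cube or to a standard normal law. Suppose $\mathbb E\int f\log f\le D$, and put $\tilde f=f1\{f\le e^K\}$ for $K>0$. Then $\mathbb E\int(f-\tilde f)\le(D+1)/K$.*

*Furthermore, let $X,X'$ have the reference law, with independent coordinate pairs of correlation $r$, jointly normal in the Gaussian case. For each realization of $f$,*

$$\mathbb E\,\tilde f(X)\tilde f(X')\le e^{2K|r|}.$$

*Proof.* Since $x\log x\ge-1$, we have $\mathbb E\int f(\log f)_+\le D+1$. Markov's inequality gives the first claim.

The hypercontractive inequalities of Bonami and Nelson state that $\mathbb E\tilde f(X)\tilde f(X')\le\|\tilde f\|_{1+r}^2$ for $r\ge0$ (O'Donnell, 2014, Chapters 9–11). By the Fourier or Hermite expansion, replacing $r$ by $|r|$ cannot decrease the left side. Finally, $\int\tilde f^{1+|r|}\le e^{K|r|}$. ∎

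## B Proofs of Theorems

Throughout, $d_t=\theta^{(t)}-\widehat\theta_n$, where $\widehat\theta_n$ minimizes the empirical loss $\mathcal L_n$. In the model of Section 3,

$$d_t=(I-\eta_tA)d_{t-1}+\eta_t(\zeta_t-\xi_t),\qquad \zeta_t=\frac1m\sum_{i\in I_t}(z_i-\bar z),\qquad d_0=-\widehat\theta_n. \tag{6}$$

Given the records, the $\zeta_t$ are i.i.d. and centered.

### B.1 Proof of Theorem 1

Let $\tau_R$ be the first time that $\|d_t\|>R$. We use four facts established in the supplement of Xia et al. (2025), in the proofs of their Theorems 1 and 2 and their uniform linearization lemma. The first three hold conditionally on the records, on events of probability tending to one.

- $\mathbb P(\tau_R\le T)\le C/R^2$ and $\mathbb E\|d_t\|^41\{\tau_R>t\}\le C_R\eta_t^2$.
- For $\|d\|\le R$, we have $\|\nabla\mathcal L_n(\widehat\theta_n+d)-Ad\|\le\{C_R\|d\|+o_p(1)\}\|d\|$.
- The centered minibatch gradient at $\widehat\theta_n+d$ is bounded. For $\|d\|\le R$, its covariance is $S/m+O(\|d\|)+o_p(1)$.
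- $\bar\theta_T-\widehat\theta_n=O_p(T^{-1/2}+n^{-1/2}T^{-\alpha/2})=o_p(\eta_T^{1/2})$.

We stop at $\tau_R$, and remove the stopping at the end by letting $R\to\infty$. Write $G_t=Ad_{t-1}+\rho_t+M_t$, where $\rho_t$ is the remainder in the second fact. The $M_t$ are martingale differences with bounded conditional fourth moments. Orthogonality of martingale differences gives $\widetilde\Gamma=S/m+\sigma_1^2I+o_p(1)$, so $\widetilde S\to S$.

Next, sum the identity

$$d_t^{\otimes2}-d_{t-1}^{\otimes2}=\eta_t^2G_t^{\otimes2}-\eta_t(G_td_{t-1}^\top+d_{t-1}G_t^\top)$$

over $T/2<t\le T$, and divide by $\sum\eta_t^2\asymp T\eta_T^2$. The left side becomes $O_p(T^{\alpha-1})$. The terms $M_td_{t-1}^\top$ contribute $O_p(T^{(\alpha-1)/2})$, and the terms $\rho_td_{t-1}^\top$ contribute $o_p(1)$. By the first and fourth facts, $\sum\eta_td_{t-1}^{\otimes2}/\sum\eta_t^2=\widetilde C+o_p(1)$. Hence

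$$A\widetilde C+\widetilde CA=\widetilde\Gamma+o_p(1).$$

Evaluating this at an eigenvector of $\widetilde C$ shows that $\lambda_{\min}(\widetilde C)\ge c$ with probability tending to one. On that event, the map $X\mapsto X\widetilde C+\widetilde CX$ has an inverse of norm at most $1/(2c)$ in the Frobenius metric. Thus $\widetilde A\to A$. Coverage follows from (2) and Slutsky's theorem. ∎

### B.2 Proof of Proposition 1

We repeatedly use the fact that shifting a standard normal vector by $h$ changes its law by at most $\|h\|$ in total variation.

**A common reduction.** Given $w$, the error $\chi=\widehat\theta_n-\theta^*$ is Gaussian and independent of $\theta^*$ and of the centered records. It satisfies $\mathbb E\|\chi\|^2\le4p/n=4\tau^4$. Given $w$, $\chi$ and the centered records, $\widehat\theta_n\sim N(\chi,\tau^2I)$. At a cost of $2\tau=o(1)$ in total variation, we may therefore assume that

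$$\widehat\theta_n\sim N(0,\tau^2I)\ \text{ independently of }w,\ \chi\text{ and the centered records},\qquad \theta^*=\widehat\theta_n-\chi. \tag{7}$$

Define $Y_t$ by $d_t=(1-\eta_t)d_{t-1}+\eta_t\sigma_1Y_t$, and let $Y$ be the $T\times p$ matrix with rows $Y_t^\top$. The trajectory is a fixed function of $(d_0,Y)$. Put $F=F(1)$ and $(FY)_t=\sum_sF_{ts}Y_s$. By (3) and (6),

$$Y_t=\beta E_w(FY)_t+\sigma_1^{-1}\{\zeta_t-\xi_t+\beta P_{t-1,0}(1)E_wd_0\}. \tag{8}$$

This determines $Y$ recursively. The term containing $d_0$ shifts the standardized Gaussian noise by a vector of expected squared norm at most $C\tau^2/\sigma_1^2$. We delete it at a cost of $o(1)$, after which $Y$ is independent of $d_0$.

Below we reduce (8) to the following Gaussian model. Given $w$, the components of $Y$ orthogonal to $e$ and $w$ are independent standard normals. Independently of them, the vectors $x=Ye$ and $y=Yw$ solve

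$$x=\beta Fy+N_1,\qquad y=\beta Fx+\sqrt{1+\kappa}\,N_2, \tag{9}$$

where $N_1,N_2$ are independent standard normal vectors in $\mathbb R^T$. Solving the scalar recursion gives $(I\mp\beta F)^{-1}=I\pm\beta F(1\mp\beta)$. By Lemma A.1, the map $B:(x,y)\mapsto(N_1,N_2)$ and its inverse are bounded for $0\le\kappa\le1$.

**Part (i).** Put $\kappa=\delta/(m\sigma_1^2)$, so that $\kappa\le cq/\sqrt T\le\sqrt{p/T}$.

*Step 1: replacing the sampling noise by Gaussian noise.* We can write $z_i-\bar z=\sqrt\delta(X_i-\bar X)w$ with $X_i$ i.i.d. standard normal. Then $\zeta_t/\sigma_1=\sqrt\kappa\,\omega_tw$, where $\omega_t=m^{-1/2}\sum_{i\in I_t}(X_i-\bar X)$. Let $\mu_j$ be the $j$th moment of $\omega_t$ given the records, and let $\mu_j^0$ be the $j$th standard normal moment.

Relative to $N(0,1)$, the conditional density of $\sqrt\kappa\,\omega_t+N(0,1)$ has Hermite expansion $\sum_j\kappa^{j/2}\mu_j\mathrm{He}_j/j!$. The density of $N(0,1+\kappa)$ has the same expansion with $\mu_j^0$, and it is at least $(1+\kappa)^{-1/2}$. Since $\mu_1=0$, the chi-square divergence of the first law from the second is at most

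$$2\sum_{j\ge2}\kappa^j(\mu_j-\mu_j^0)^2/j!.$$

Given the indices, $\omega_t\sim N(0,1-m/n)$. By Jensen's inequality, $\mathbb E(\mu_j-\mu_j^0)^2\le4\cdot2^jj!$. Two batches are disjoint with probability $1-O(1/n)$, and in that case $(\omega_1,\omega_2)$ is Gaussian with covariance $-m/n$. Since $\mathbb E\mu_j^2=\mathbb E\omega_1^j\omega_2^j$, it follows that $\mathbb E(\mu_j-\mu_j^0)^2=O(1/n)$ for $j=2,3$.

The expected KL divergence over all $T$ steps is thus at most

$$CT(\kappa^2/n+\kappa^4)\le C(p/n+p^2/T)=o(1).$$

By Pinsker's inequality, we may assume that $Y$ follows (9).

*Step 2: separating the information about $w$ from the information about $\kappa$.* Let $h=q/\sqrt T$. Partition each dyadic range $[2^i,2^{i+1})\cap[1,T]$ into intervals of length $\lceil h2^{i\alpha}\rceil$, allowing the last one to be shorter. There are at most $CH/h$ intervals in total.

Write $F=F_{\rm in}+F_{\rm out}$, where $F_{\rm in}$ keeps the entries whose two indices lie in the same interval. Column $s$ of $F_{\rm in}$ has at most $hs^\alpha$ nonzero entries, each at most $\eta_s$. Hence $\|F_{\rm in}\|_F^2\le ChH$.

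If $s$ lies in an interval with right endpoint $r$, then column $s$ of $F_{\rm out}$ is a multiple of $(P_{t-1,r}(1)1\{t>r\})_t$. Thus $F_{\rm out}$ has rank at most $CH/h$. Let $\Pi$ be the orthogonal projection onto the sum of its row and column spaces. Then $F-\Pi F\Pi=F_{\rm in}-\Pi F_{\rm in}\Pi$.

In (9), replace $F$ by $\Pi F\Pi$, and replace the factor $\sqrt{1+\kappa}$ by $\Pi+\sqrt{1+\kappa}\,(I-\Pi)$. Since $\kappa\le h$ and $qH\le p$, the map $B$ changes in Frobenius norm by at most

$$C\big(\sqrt{hH}+\kappa\sqrt{H/h}\big)\le C\sqrt{hH}\le C(p/\sqrt T)^{1/2}=o(1).$$

By Lemma A.2, this replacement costs $o(1)$ in total variation. The new model has three properties.

- Given $w$, the matrices $\Pi Y$ and $(I-\Pi)Y$ are independent.
- The joint law of $(w,\Pi Y)$ does not depend on $\kappa$.
- Given $w$, in an orthonormal basis of the range of $I-\Pi$, the matrix $(I-\Pi)Y$ has at most $T$ i.i.d. rows with law $N(0,I+\kappa ww^\top)$.

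Comparing the new model at $\kappa=0$ with white noise, Lemma A.2 and data processing bound the mutual information of $w$ and $\Pi Y$ by $C\|F\|_F^2\le CH$.

*Step 3: a conditional second moment.* Condition on $\Pi Y$. Let $g$ be the posterior density of $w$ relative to its prior, and put $\tilde g=g1\{g\le e^K\}$ with $K=C_1H/\epsilon$. By Lemma A.3, the expected mass removed is at most $\epsilon/2$ for a suitable $C_1$.

Let $\mathcal N_w$ be the law of the rows just described, and let $\mathcal N$ be their law at $\kappa=0$. Let $w,w'$ be independent draws from the prior. Put $r=\langle w,w'\rangle$, $p'=p-1$ and $a=T\kappa^2\le c^2q^2$. Cauchy–Schwarz and a Gaussian integral give

$$\begin{aligned}\big\|\mathbb E_w\tilde g(w)(\mathcal N_w-\mathcal N)\big\|_1^2&\le\mathbb E\,\tilde g(w)\tilde g(w')\{(1-\kappa^2r^2)^{-T/2}-1\}\\&\le\mathbb E\,\tilde g(w)\tilde g(w')(e^{ar^2}-1).\end{aligned} \tag{10}$$

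Tilting $(w,w')$ by $e^{\lambda p'r}/(\cosh\lambda)^{p'}$ gives coordinate pairs with correlation $\tanh\lambda$. Lemma A.3 therefore yields

$$\mathbb E\,\tilde g(w)\tilde g(w')e^{\lambda p'r}\le\exp(p'\lambda^2/2+2K|\lambda|)\qquad(\lambda\in\mathbb R).$$

By Chernoff's bound, the subprobability measure with density $\tilde g(w)\tilde g(w')$ gives the event $\{|r|>2K/p'+s\}$ mass at most $2e^{-p's^2/2}$. Using $(2K/p'+s)^2\le8K^2/p'^2+2s^2$ and integrating this tail, we bound (10) by

$$\exp\Big(\frac{8aK^2}{p'^2}\Big)\Big(1+\frac{8a}{p'-4a}\Big)-1 .$$

The definition of $q$ gives $a\le c^2p$ and $aK^2\le(cC_1p/\epsilon)^2$. For small $c$, the bound is at most $\epsilon^2$. Adding the removed mass and averaging over $\Pi Y$ gives total variation at most $\epsilon$. This proves (i).

**Part (ii).** Now $\zeta=(\zeta_t)$ is independent of $w$ and has the same law under both priors, so we may reveal it. Replace $Y$ by $Y-\zeta/\sigma_1$. In (8), the term $\zeta_t$ becomes $\beta E_w(F\zeta)_t$. The $\zeta_t$ are uncorrelated and have covariance at most $I$. This shift of the standardized noise therefore has expected squared norm at most

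$$C\|F\|_F^2/\sigma_1^2\le CH/p=o(1).$$

After deleting it, $Y$ is independent of $(d_0,\zeta)$ and follows (9) with $\kappa=0$.

Let $\mathbb Q$ be the law under which $x=Ye$ has its marginal from (9) and all other columns of $Y$ are independent white noise. It does not depend on the prior. Given $w$, the density of $Y$ relative to $\mathbb Q$ is $f_x(Yw)$, where $f_x$ is the conditional density of $y$ given $x$ relative to $N(0,I_T)$. The chain rule and Lemma A.2 give $\mathbb E\int f_x\log f_x\le C\beta^2H$.

Fix $\epsilon'>0$ and truncate $f_x$ as in Lemma A.3, with $K=(C\beta^2H+1)/\epsilon'$. Put $Z=\mathbb E_w\tilde f_x(Yw)$. Under $\mathbb Q$, given $x$, the vectors $Yw$ and $Yw'$ are standard normal with correlation $r=\langle w,w'\rangle$. Lemma A.3 gives

$$\mathbb E_{\mathbb Q}Z\ge1-\epsilon',\qquad \mathbb E_{\mathbb Q}Z^2\le\mathbb E\,e^{2K|r|}.$$

The variable $|J_0|^{1/2}r$ is sub-Gaussian with variance proxy one. Since $H=O(\sqrt p)$, we have $K/|J_0|^{1/2}\le C\beta^2/\epsilon'+o(1)$. For a small fixed $\beta$ and large $n$, it follows that $\mathbb E_{\mathbb Q}Z^2\le1+\epsilon'$, so $\mathbb E_{\mathbb Q}(Z-1)^2\le3\epsilon'$. Under either prior, the law of $Y$ is within $\epsilon'+\sqrt{3\epsilon'}$ of $\mathbb Q$ in $L^1$. Choosing $\epsilon'$ small proves (ii). ∎

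### B.3 Proof of Proposition 2

We use one standard fact: the sample second-moment matrix of $N\ge p$ standard normal vectors is within $O_p(\sqrt{p/N})$ of $I$ in operator norm (Davidson and Szarek, 2001).

Given the records, $\zeta_t$ has covariance $S_n/m$, where

$$S_n=\frac{n-m}{n(n-1)}\sum_i(z_i-\bar z)^{\otimes2}.$$

This is a scaled Wishart matrix, so $u^\top S_nu=v\{1+O_p(n^{-1/2})\}$. By the standard fact and Chebyshev's inequality, the event

$$\|S_n\|\le2\|S\|,\qquad n^{-1}\sum_i\|z_i-\bar z\|^4\le Cp^2,\qquad \|\widehat\theta_n\|^2\le4p$$

has probability tending to one uniformly. We condition on records in this event. Since $p=O(\sigma_1^2)$, the innovations $\varepsilon_t=\zeta_t-\xi_t$ satisfy $\mathbb E\langle a,\varepsilon_t\rangle^4\le C\sigma_1^4$ for every unit vector $a$.

**Part (i).** The law of $\widehat\theta_{n,1}$ is immediate. Unrolling (6) and applying Lemma A.1 gives

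$$\mathbb E(\bar\theta_{T,1}-\widehat\theta_{n,1})^2\le Cp/T^2+C\sigma_1^2/T\le C\sigma_1^2/T.$$

**Part (ii).** For $(2j-1)b\le t\le2jb$, replace $d_t$ by the solution of (6) restarted from zero at time $(2j-2)b$. The difference has norm at most $e^{-cH}\|d_{(2j-2)b}\|$.

Our estimators are polynomials of bounded degree in the $d_t$. Their coefficients and numbers of terms are bounded by a power of $T$, as is $\max_t\|d_t\|$ in probability. The replacement therefore changes $\widehat v$ and $\widehat S$ by $O_p(e^{-cH})=o_p(\nu)$. After it, $\widehat u_1,\widehat u_2,\widehat S$ are independent.

Let $a,a'$ be unit vectors, and let $\bar d_j$ be the average of $d_t$ over $W_j$. Both $d_t$ and $\bar d_j$ are now sums of independent centered terms. Lemma A.1 gives

$$\Big\|\mathbb E d_t^{\otimes2}-\frac{\eta_t\sigma_1^2}2A^{-1}\Big\|\le C\Big(\frac{\sigma_1^2}T+\eta_T\|S\|\Big), \tag{11}$$

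$$\mathbb E\langle a,d_t\rangle^4\le C\sigma_1^4\eta_T^2,\qquad \mathbb E\langle a,\bar d_j\rangle^4\le C\sigma_1^4/T^2. \tag{12}$$

Put $X_t=\langle a,d_t\rangle\langle a',d_t\rangle$. For $s\le t$ in one window, the conditional mean of $X_t$ at time $s$ is $\langle a,P_{t,s}(A)d_s\rangle\langle a',P_{t,s}(A)d_s\rangle$ plus a constant. By (12), $|\operatorname{Cov}(X_s,X_t)|\le C\sigma_1^4\eta_T^2e^{-\eta_T(t-s)}$. Summing over the window,

$$\operatorname{Var}\Big(\sum_tX_t\Big)\le C\sigma_1^4H. \tag{13}$$

The matrix in the numerator of $\widehat u_j$ equals $\sum_td_t^{\otimes2}-b\,\bar d_j^{\otimes2}$. Hence $x_j=\widehat u_j-u$ is a sum of three terms:

- a bias of norm at most $C(1/H+\|S\|/\sigma_1^2)$, by (11);
- a centering term with mean squared norm at most $Cp/H^2$, by (12);
- a centered term with covariance at most $(C/H)I$, by (13).

Put $M_j=\mathbb E x_j^{\otimes2}$. Since $\sqrt p\le H$ and $\|S\|\le p\le C\sigma_1^2$, we obtain

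$$\|M_j\|_F\le C\Big(\frac{\sqrt p}H+\frac{\|S\|^2}{\sigma_1^4}\Big),\qquad \mathbb E\|\widehat u_j\|^2\le C\Big(1+\frac pH\Big). \tag{14}$$

Next, $G_t=Ad_{t-1}-\varepsilon_t$. The matrices $G_t^{\otimes2}-\sigma_1^2I-S_n/m-(Ad_{t-1})^{\otimes2}$ are martingale differences. Their bilinear forms in $a,a'$ have second moment at most $C\sigma_1^4$. With (12) and $\eta_T\le T^{-1/2}$, this gives

$$\mathbb E\{a^\top(\widehat S-S_n)a'\}^2\le C\nu^2. \tag{15}$$

Now decompose

$$\widehat v-u^\top S_nu=\widehat u_1^\top(\widehat S-S_n)\widehat u_2+u^\top S_n(x_1+x_2)+x_1^\top S_nx_2 .$$

By independence, (14) and (15), the first term is $O_p\{\nu(1+p/H)\}$. The others satisfy

$$\mathbb E(u^\top S_nx_j)^2\le\|M_j\|_F\|S_n\|\,u^\top S_nu,\qquad \mathbb E(x_1^\top S_nx_2)^2\le\|S_n\|^2\|M_1\|_F\|M_2\|_F .$$

Since $\|S_n\|\|M_j\|_F\le C\mathcal E(\|S\|)$, part (ii) follows.

**Part (iii).** The bounds (11)–(13) and (15) did not use $\sqrt p\le H$. If $a$ is a leading eigenvector of $S$, then (15) gives $a^\top\widehat Sa=\|S\|\{1+o_p(1)\}+O_p(\nu)$. This proves the first claim.

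On $\mathcal M_n$, write $G_t=\xi_t+h_t$ with $h_t=Ad_{t-1}-\zeta_t$, so that $\mathbb E\|h_t\|^2\le Cp$. All sums below are over $W_3$. The standard fact gives $\|b^{-1}\sum\xi_t^{\otimes2}-\sigma_1^2I\|=O_p(\nu\sqrt p)$. Martingale orthogonality gives

$$\mathbb E\Big\|b^{-1}\sum\xi_th_t^\top\Big\|_F^2\le Cp^2\sigma_1^2/T\le C\nu^2p .$$

Finally, $h_t^{\otimes2}\preceq2\zeta_t^{\otimes2}+2(Ad_{t-1})^{\otimes2}$. We bound each average by the operator norm of its mean plus the Frobenius norm of its fluctuation, using (13) entrywise for the second:

$$\Big\|b^{-1}\sum\zeta_t^{\otimes2}\Big\|=O_p\Big(1+\frac p{\sqrt T}\Big),\qquad \Big\|b^{-1}\sum d_{t-1}^{\otimes2}\Big\|=O_p\Big(\sigma_1^2\eta_T+\frac{p\sigma_1^2\sqrt H}T\Big).$$

Both are $O_p(1+\nu\sqrt p)$, because $p=o(\sqrt T)$ and $pH=o(T)$. ∎

### B.4 Proof of Theorems 2 and 3

**Upper bounds.** Under (4), we have $\sqrt p\le H$ eventually, $\mathcal E(1)\to0$ and $r_n\to0$. Proposition 2 shows that, uniformly on $\mathcal M_n$, both $|\widehat v|^{1/2}-\sqrt v$ and $\sqrt n(\bar\theta_{T,1}-\widehat\theta_{n,1})$ are $o_p(r_n)$. The interval (5) thus has Wald length. With probability tending to one it contains the exact interval $\widehat\theta_{n,1}\pm c_\gamma\sqrt{v/n}$, so it is valid.

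For Theorem 3(i), define

$$U=\begin{cases}K\{|\widehat v|+\mathcal E(\widehat\Lambda)\},&\sqrt p\le H,\\ 4\widehat\Lambda,&\sqrt p>H.\end{cases}$$

For a sufficiently large constant $K$, we have $\mathbb P(v\le U)\ge1-\gamma/2-o(1)$ uniformly on $\overline{\mathcal M}_n$. In the first case this follows from Proposition 2(ii)–(iii), the monotonicity of $\mathcal E$, and the inequality $C\sqrt{v\mathcal E}\le v/4+C^2\mathcal E$. In the second it follows from $v\le4\|S\|$.

Hence $\bar\theta_{T,1}\pm(c_{\gamma/2}\sqrt U+1)/\sqrt n$ is valid on $\overline{\mathcal M}_n$. On $\mathcal M_n$, Proposition 2 and the bound $(1+\nu\sqrt p)^3\le C\sigma_1^4$ give $U=O_p(1+\nu q)$ in both cases.

**A coverage inequality.** Let $\Psi(s)=\mathbb P\{|N(0,1)|\le s/2\}$, so that $\Psi(2c_\gamma)=1-\gamma$. Consider any prior from Section 3.2 with $v>0$. It gives the event $\|\theta^*\|^2>p$ probability at most $\tau^2=o(1)$.

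Because $v$ does not depend on $w$, under (7) the error $\chi_1\sim N(0,v/n)$ is independent of $\widehat\theta_n$ and the trajectory. Among intervals of a given length, the centered one has the largest normal probability. Consequently, an interval that is valid on a class containing the prior's pairs $(A,S)$ satisfies

$$\mathbb E\,\Psi\big(|\mathrm{CI}|\sqrt{n/v}\big)\ge1-\gamma-o(1), \tag{16}$$

where the expectation is under the prior.

**Necessity in Theorem 2.** Suppose CI is valid and has Wald length on $\mathcal M_n$. The function $\Psi$ is bounded, continuous and strictly increasing. So (16) forces $\sqrt n|\mathrm{CI}|\to2c_\gamma\sqrt v$ in probability under each of our priors with $\|S\|\le1$ and fixed $v>0$. Two such priors with different $v$ must then give trajectory laws whose total variation distance tends to one.

If (4) fails, one of the following holds along a subsequence.

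- $H=O(\sqrt p)$. Proposition 1(ii) gives $\mathrm{TV}(\mathbb Q_0',\mathbb Q_1')\le1/2+o(1)$ for a fixed $\beta>0$.
- $\sqrt p=o(H)$ and $\nu q=\nu p/H\ge r_0>0$. Take $c$ from Proposition 1(i) with $\epsilon=1/4$, and let $\delta=\min\{1,cr_0\}$. Then $\mathrm{TV}(\mathbb Q_\delta,\mathbb Q_{\delta/2})\le1/2+o(1)$.

Either case is a contradiction.

**Theorem 3(ii).** Take $c$ from Proposition 1(i) with $\epsilon=(1-\gamma)/8$, and put $\delta=\max\{1,c\nu q\}$. For large $n$ we have $\delta\le p$, so the corresponding pairs $(A,S)$ are allowed in $\overline{\mathcal M}_n$. Either $\delta=1$, or both $1$ and $\delta$ are at most $c\nu q$. In each case $\mathrm{TV}(\mathbb Q_\delta,\mathbb Q_1)\le2\epsilon+o(1)$.

Choose $s>0$ with $\Psi(s)=2\epsilon$. By (16), the event $\{|\mathrm{CI}|\ge s\sqrt{4\delta/(9n)}\}$ has $\mathbb Q_\delta$-probability at least $1-\gamma-2\epsilon-o(1)$. Its $\mathbb Q_1$-probability is therefore at least $(1-\gamma)/2-o(1)$. The prior defining $\mathbb Q_1$ gives $\mathcal M_n$ mass $1-o(1)$, and $\delta\ge c(1+\nu q)/2$. This proves the claim. ∎
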